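# Which Bregman Kernels Minimize the Nuclear Norm in Linear Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman proximal gradient (BPG) method can train deep linear networks with a constant step size when its kernel is a polynomial in the norm of the weights. We ask which solution it finds, for every kernel $h$ that is a power series with nonnegative coefficients in the squared norm. For two layers, in the limit of small initialization and small step size, BPG minimizes the nuclear norm for all linear measurements if and only if $d\log\log|\nabla h|/d\log|W|\to\infty$. Hence the nuclear norm conjecture of Gunasekar et al., which is false for gradient descent, is also false for every polynomial kernel, but is true for $h=\exp\exp|W|^2$. With three or more layers, no kernel in the class has this property. We also show that polynomial kernels of high degree, centered at the initial point, find an almost nearest global minimizer. Finally, one explicit kernel selects minimum norm interpolants of wide two-layer networks with smooth homogeneous nonlinearities.

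## 1 Introduction

The loss of a neural network rarely has a Lipschitz gradient. The BPG method [4, 6] replaces this requirement by smoothness relative to a convex kernel. Mukkamala, Westerkamp, Laude, Cremers and Ochs [20] constructed such kernels for deep linear neural networks (DLNN), as polynomials in the norm of the weights. They deduced that bounded BPG sequences converge to critical points.

An overparameterized network has many global minimizers, so it matters which one is reached. One motivation given in [20] is that Bregman methods may inherit the implicit regularization of gradient descent. Gunasekar et al. [12] had conjectured that this regularization is nuclear norm minimization, but Li, Luo and Lyu [17] later refuted the conjecture. This leaves open whether the bias survives a change of kernel, and whether a suitable kernel achieves what was conjectured.

For a linear model started at zero, every kernel that depends only on the norm selects the same least squares solution. For networks, we find that the growth of the kernel decides the outcome.

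**Key contribution.** We give a necessary and sufficient condition on a radial kernel for two-layer training to minimize the nuclear norm on all data (Theorem 3). We do not assume that the measurements commute, satisfy a restricted isometry property or are generic. Boundedness and convergence of the trajectory are part of the conclusion. With three or more layers, every radial kernel fails (Theorem 4).

Two further results go beyond this classification. Polynomial kernels of high degree succeed once they are centered at the initial point (Theorem 5). Minimum norm selection also holds for wide nonlinear networks with the squared loss, and for the symmetric factorization in which the conjecture was posed (Theorem 6).

### 1.1 Related Work

**Matrix Factorization.** Gradient methods from small initialization minimize the nuclear norm for commuting measurements [12, 2], and they recover low-rank matrices under restricted isometry [16]. Counterexamples for general measurements appear in [17, 22]. Our negative results use the mechanism identified in [17], in which a low-rank trajectory interpolates before the other directions have grown. In general, the dynamics of the product is not a mirror flow [18].

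**Implicit Bias of Bregman Methods.** On linear models, mirror descent finds the Bregman projection of its initial point [11]. Wu and Rebeschini [24] obtain nuclear norm minimization in this way, with spectral kernels on the unfactorized matrix. For nonlinear models, [3] proves an approximate projection property when the initial point is near the solution set. Margin maximization by separable kernels is studied in [14], with KKT points as the conclusion. Radial mirror flows are related to weight normalization [23], and slow training of the norm is known to strengthen the $\ell_1$ bias of diagonal networks [9]. We know of no earlier kernel on the factors that selects the minimum nuclear norm for arbitrary measurements.

**Wide Nonlinear Networks.** The global optimality results [7, 21] and the maximum margin result [8] assume that training converges in a suitable sense. We use the idea of [7] that an initialization with full support keeps mass in every direction. Our result concerns the norm of the interpolant for the squared loss, and it has no convergence assumption.

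## 2 Bregman Proximal Minimization

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Every loss $g$ is semialgebraic, has a locally Lipschitz gradient and has minimum value $0$.

### 2.1 Radial Kernels

**Definition 1.** A *radial kernel* is a function $h$ with
$$\nabla h(W)=a(|W|)\,W,\qquad a(r)=\sum_{j\ge0}a_jr^{2j},\qquad a_0>0,\ a_j\ge0,$$
where the series converges for all $r$. Put $\psi(r)=ra(r)$ and $\kappa(r)=r\psi'(r)/\psi(r)$. The kernel is *steep* if
$$\frac{\kappa(r)}{\log\psi(r)}=\frac{d\log\log\psi(r)}{d\log r}\longrightarrow\infty\qquad(r\to\infty).$$

The function $\kappa$ is the mean of $2j+1$ under the weights $a_jr^{2j}$. It is therefore at least $1$ and nondecreasing.

The class contains the Euclidean kernel and the strongly convex kernels of [20]. The ratio in Definition 1 tends to $0$ for polynomials, to $2k$ for $\exp(|W|^{2k})$, and to $\infty$ for $\exp\exp|W|^2$.

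### 2.2 BPG and Its Flow

Without a regularizer, BPG with step size $\lambda$ is
$$\nabla h(W^{k+1})=\nabla h(W^k)-\lambda\nabla g(W^k).$$
Its small step limit is the *flow of $h$*, given by $\frac{d}{dt}\nabla h(W)=-\nabla g(W)$. As in [12], we state the theorems for the flow. They carry over to the algorithm as follows.

**Proposition 2.** *Let $h$ be a radial kernel or a translate of one. Suppose that its flow from $W^0$ converges to a zero $W^\infty$ of $g$. For every $\varepsilon>0$ and all sufficiently small constant step sizes, BPG from $W^0$ converges to a zero of $g$ within $\varepsilon$ of $W^\infty$.*

See Appendix A for the proof.

## 3 Implicit Bias for DLNN

Let $W=(W_1,\dots,W_N)$ and
$$g(W)=\tfrac12\,|\mathcal A(M)-y|^2,\qquad M=W_1\cdots W_N,\tag{1}$$
where $\mathcal A$ is linear. The loss in [20] is the case $\mathcal A(M)=MX$. Projecting $y$ onto the range of $\mathcal A$ changes $g$ by a constant, so we assume that $y$ lies in this range. Put
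$$\mathrm{OPT}=\min\{\|M\|_*:\mathcal A(M)=y\}.$$

We have $\nabla^2h\succeq a(|W|)I$ and $\|\nabla^2g\|\le C(1+|W|^{2N-2})$. So $g$ is smooth relative to every radial kernel of degree at least $2N$, including every steep kernel.

We start at $\alpha\bar W$ and let $\alpha\to0$. The kernel is expressed in the same units:
$$h_\alpha(W)=\alpha^2h(W/\alpha).$$
Equivalently, we fix $h$ and $\bar W$ and scale up $y$. The Euclidean kernel satisfies $h_\alpha=h$, so this is the limit considered in [12].

### 3.1 Two Layers

Call $\bar W$ *full* if the matrix $\bar U=\binom{\bar W_1}{\bar W_2^T}$ has full row rank. This is the full rank hypothesis of [12]. Almost every $\bar W$ is full when the hidden width is at least the sum of the input and output dimensions.

**Theorem 3.** *Let $N=2$ and let $h$ be a radial kernel.*

*(i) Suppose that $h$ is steep. For all data $(\mathcal A,y)$, every full $\bar W$ and all sufficiently small $\alpha$, the flow of $h_\alpha$ from $\alpha\bar W$ converges to a global minimizer. Its product $M^\alpha$ satisfies*
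$$\lim_{\alpha\to0}\|M^\alpha\|_*=\mathrm{OPT}.$$

*(ii) Suppose that $h$ is not steep. There are two measurements of a $2\times3$ matrix and a sequence $\alpha_j\to0$ with the following property. For every full $\bar W$, the flows converge to global minimizers for large $j$, and $\lim_j\|M^{\alpha_j}\|_*>\mathrm{OPT}$.*

*The failure in (ii) also occurs for any radial kernel that is held fixed while $\alpha\to0$.*

Part (i) is proved in Appendix B and the rest in Appendix C.

The threshold has a simple informal explanation. A radial flow is a gradient flow with a self-generated weight decay, whose accumulated size is $\log a$. Once the norm exceeds its optimal value, a direction that has so far been suppressed becomes unstable. It needs time of order $\log\psi$ to recover, while the norm needs time of order $\kappa$ to increase appreciably. Steepness means that recovery comes first.

### 3.2 Three or More Layers

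For $M\in\mathbb R^{2\times3}$, consider
$$g=\tfrac12(M_{11}-1)^2+\tfrac12(M_{11}-M_{12}-4M_{23})^2+\tfrac92(M_{13}^2+M_{21}^2+M_{22}^2).\tag{2}$$
Two of its zeros are
$$M^\flat=\begin{pmatrix}1&1&0\\0&0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0&0\\0&0&1/4\end{pmatrix},$$
with nuclear norms $\sqrt2$ and $5/4$.

**Theorem 4.** *Let $N\ge3$, let the hidden widths be at least $2$, and suppose that $(\bar W_1\cdots\bar W_N)_{11}>0$. Take any radial kernels $h_j$ and any $\alpha_j\to0$. For large $j$, the flow of $h_j$ for (2) from $\alpha_j\bar W$ converges to a global minimizer. The limiting products tend to $M^\flat$.*

The sign condition holds for half of all Gaussian initializations. The proof is in Appendix C.

## 4 Recentered Polynomial Kernels

Consider the symmetric factorization
$$g(U)=\tfrac12|\mathcal A(UU^T)-y|^2,\tag{3}$$
and assume that $g$ has a zero. This includes (1) with $N=2$: take $U=\binom{W_1}{W_2^T}$ and let $\mathcal A$ act on the off-diagonal block. We use a kernel of the form that appears in [20] for odd depth, but move its center.

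**Theorem 5.** *Let $U^0$ have full row rank and let $h_p(U)=(1+|U-U^0|^2)^{p+1}$. There are $C,\gamma>0$ such that, for all large integers $p$, the flow of $h_p$ from $U^0$ converges to a zero $U^p$ of (3) with*
$$|U^p-U^0|\le\operatorname{dist}(U^0,\{g=0\})+Cp^{-\gamma}.$$

The solution set is nonconvex, and $U^0$ need not be small or close to it. If $r_*$ is the least norm of a zero, the triangle inequality gives
$$|U^p|\le r_*+2|U^0|+Cp^{-\gamma}.$$
Since $\|UU^T\|_*=|U|^2$, a small initialization and a high degree give nuclear norm minimization to any accuracy. Appendix D contains the proof.

## 5 Nonlinear Networks

Let $\phi:\mathbb R^n\to\mathbb R^m$ be semialgebraic and positively $2$-homogeneous, with a Lipschitz derivative. A network of width $d$ has loss
$$g(W)=\tfrac12\Big|\sum_{i=1}^d\phi(w_i)-y\Big|^2.\tag{4}$$
Let $r_*$ be the infimum of $|W|$ over interpolating networks of all widths, and assume that it is finite. An example is the squared ReLU network on inputs $x_1,\dots,x_m$, where
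$$\phi(u,v)_k=\langle u,x_k\rangle_+^2-\langle v,x_k\rangle_+^2.$$
In this example, $r_*^2$ is the least variation norm of an interpolant.

**Theorem 6.** *Let $h(W)=\exp\exp\exp|W|^2$, $S\succ0$ and $\varepsilon>0$. The following holds for every sufficiently small $\alpha$. If the $w_i^0$ are independent with law $\mathcal N(0,\alpha^2S/d)$, then, with probability tending to $1$ as $d\to\infty$, the flow of $h_\alpha$ converges to a zero of (4) of norm at most $r_*+\varepsilon$.*

*For the loss (3), the conclusion holds deterministically for every $U^0$ with $U^0(U^0)^T=\alpha^2S$.*

The second assertion is the conjecture of [12] with the Euclidean kernel replaced by $h_\alpha$. Both assertions are proved in Appendix E.

## 6 Discussion of BPG Variants

**Cost of a step.** For a radial kernel, $W^{k+1}$ is a nonnegative multiple of $\nabla h(W^k)-\lambda\nabla g(W^k)$. As in [20], the multiple is found from one monotone scalar equation. No singular value decomposition is needed, and the kernel does not depend on $\mathrm{OPT}$.

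**Number of steps.** The theorems identify limits and give no iteration bounds. The step size in Proposition 2 may depend on $\alpha$ or $p$. The effective step $\lambda/a(|W|)$ is also extremely small for a steep kernel, so we make no claim of practical efficiency.

**Scope.** Theorem 6 does not cover the ordinary ReLU. We do not analyze the inertial variants of [20].

## Conclusion and Extensions

A kernel chosen to guarantee descent also affects which minimizer is found. Among radial kernels for linear networks, nuclear norm selection on all data occurs exactly at depth two with a steep kernel. Recentering lets polynomial kernels achieve the same selection, and faster growth extends it to wide nonlinear networks. Efficient step size rules and the exact growth threshold in the nonlinear case remain open.

# Appendix

## A Estimates Uniform in the Kernel

Constants $c,C>0$ may change from line to line. They do not depend on the kernel unless the kernel is said to be fixed.

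Change time by $d\tau=dt/a(r)$, and write a dot for $d/d\tau$. Set
$$r=|W|,\quad Z=\nabla h(W),\quad\mu=-\frac{\langle\nabla g,W\rangle}{r^2},\quad E=-\nabla g-\mu W,\quad\ell(r)=\log\frac{\psi(r)}{\psi(r_0)},$$
where $r_0$ is the initial radius. Thus $E$ is the tangential part of $-\nabla g$. Write $\ell_\tau=\ell(r(\tau))=\log(|Z|/|Z^0|)$. The flow is $\dot Z=-a\nabla g$, which gives
$$\dot W=E+\frac\mu\kappa W,\qquad\dot r=\frac{\mu r}\kappa,\qquad\dot\ell_\tau=\mu,\tag{5}$$
$$-\dot g=|E|^2+\kappa\dot r^2\ge\max\{|\dot W|^2,\ |\nabla g|^2/\kappa\}.\tag{6}$$
In particular, the flow exists for all time.

We use cell decomposition and the finiteness of the set of critical values of a semialgebraic function [5]. We also use two facts about a semialgebraic $C^1$ function $F$ on an open set.

- **Łojasiewicz inequality** [15]. On each compact subset, $|F|^\theta\le C|\nabla F|$ wherever $|F|$ is small enough, for some $\theta\in(1/2,1)$.
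- **Thom stratification** [19]. The set $\{F=0\}$ has a finite partition into semialgebraic $C^1$ manifolds $Y$ such that, if $W_k\to W\in Y$ and $\nabla F(W_k)/|\nabla F(W_k)|\to u$, then $u\perp T_WY$.

Let $\mathcal V$ be the finite set of critical values of $g$. By the first fact and compactness, on every ball we have
$$\operatorname{dist}(g,\mathcal V)^\theta\le C|\nabla g|.\tag{7}$$

**Lemma 7.** *Fix $R>0$. There are $C,\gamma,\delta_0>0$ such that the following hold for every radial kernel.*

*(a) While $r\le R$, the total variation of $r$ is at most $C$. A flow that stays in this ball converges to a critical point.*

*(b) If $r\le R$ and $g\le\delta\le\delta_0$ at some time, then $r$ changes by at most $C\delta^\gamma$ afterwards, and the flow converges to a zero of $g$.*

*Proof.* By (5) and (6),
$$|\nabla g|\,|\dot r|\le(|E|+\kappa|\dot r|)\,|\dot r|\le-\tfrac32\dot g.$$
Using (7) on the ball of radius $R+1$, we obtain
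$$|\dot r|\le-C\dot g\,\operatorname{dist}(g,\mathcal V)^{-\theta}.$$
Integration gives both bounds on $r$, with $\gamma=1-\theta$. In (b), a small $\delta_0$ ensures that the flow cannot leave the larger ball.

For a fixed kernel, $\kappa$ is bounded on the ball, and (6) gives $|\nabla g||\dot W|\le-\sqrt\kappa\,\dot g$. So the trajectory has finite length. Its limit is critical, and in (b) it is a zero by (7). ∎

**Lemma 8.** *There is a finite set $\mathcal B$ with the following property. For every $\rho\in(0,\infty)\setminus\mathcal B$ and $v\in\mathbb R$, there is a smooth function $\beta$ near $\rho$ with $\beta(\rho)=v$ such that $F=g-\beta(r)$ satisfies*
$$|F|^\theta+|\nabla F|\le C|E|\tag{8}$$
*whenever $(r,g)$ is close enough to $(\rho,v)$. Here $\theta\in(1/2,1)$, and either $\beta$ is constant or $\beta'(\rho)\ne0$.*

*Proof.* If $v$ is not a critical value of $g$ on the sphere of radius $\rho$, take $\beta\equiv v$ and use compactness.

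The semialgebraic set $\{(|W|,g(W)):W\ne0,\ E(W)=0\}$ has finite vertical fibers. After finitely many radii are removed, it is a finite union of graphs of smooth semialgebraic functions $\beta$ on open intervals. We may assume that each $\beta$ is constant or has nonvanishing derivative. For each $\beta$, take a Thom stratification of $\{F=0\}$. Let $\mathcal B$ consist of the removed radii and the critical values of $|\cdot|$ on all the strata.

Suppose that $|\nabla F|\le C|E|$ fails near the compact set $\{r=\rho,\ F=0\}$ for every $C$. Then there are points $W_k$ converging to some $W$ in this set with $|E(W_k)|/|\nabla F(W_k)|\to0$. The tangential part of $\nabla F$ is $-E$, so the normalized gradients accumulate at $\pm W/\rho$. Hence $W\perp T_WY$ for the stratum $Y$ containing $W$. This means that $\rho\in\mathcal B$, a contradiction. The Łojasiewicz inequality for $F$ now gives (8). ∎

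Where (8) holds, the flow satisfies
$$\dot F=-|E|^2+(\partial_rF)\,\dot r\le-\tfrac12|E|^2+C\dot r^2.\tag{9}$$
The next lemma is a finite-time version of arguments for perturbed gradient systems, such as [13].

**Lemma 9.** *Fix $K>0$ and $\theta\in(1/2,1)$, and let $T\to\infty$ along a sequence. Suppose that functions $F$ and $e\ge0$, which may depend on $T$, satisfy*
$$\dot F\le-e^2+o(T^{-2}),\qquad|F|^\theta\le T^{o(1)}e$$
*uniformly on $[T,(K+3)T]$. Then $\int_{2T}^{(K+2)T}e\to0$.*

*Proof.* Fix $\varepsilon>0$, and suppose that $|F|\ge\varepsilon/T$ on a subinterval of length $T$. There $e^2\ge T^{-2\theta-o(1)}$ dominates the error term, so $\dot F\le-T^{-o(1)}|F|^{2\theta}$. Hence $|F|^{1-2\theta}$ varies by at least $T^{1-o(1)}$. This is impossible for large $T$, because $0<|F|^{1-2\theta}\le(T/\varepsilon)^{2\theta-1}$.

Thus both $[T,2T]$ and $[(K+2)T,(K+3)T]$ contain a time at which $|F|<\varepsilon/T$. Between these times, $\int e^2\le(2\varepsilon+o(1))/T$. By Cauchy–Schwarz, the integral in the statement is at most $\sqrt{2K\varepsilon}+o(1)$. ∎

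**Lemma 10.** *(a) Let $v$ be a regular value of a $C^1$ function $P$ on a unit sphere, and let $\nabla_S$ denote the spherical gradient. If $\sup|\zeta|$ is small enough, then $\{P>v\}$ is forward invariant for $\dot u=b(\tau)(\nabla_SP(u)+\zeta(\tau))$, for any $b(\tau)>0$.*

*(b) Let $p$ and $p_\tau$ be positively $2$-homogeneous $C^1$ functions with $|\nabla p_\tau-\nabla p|\le\varepsilon$ on the unit sphere. Let $v$ be a regular value of $2p$ on that sphere, and let $\varepsilon$ be small enough. If $\dot z=\nabla p_\tau(z)$ and initially $2p(z)>v|z|^2$, then $\log|z|$ grows at rate at least $v-\varepsilon$.*

*Proof.* For (a), take $\sup|\zeta|<\min_{P=v}|\nabla_SP|$. Then $\dot P>0$ on $\{P=v\}$. For (b), apply (a) to $z/|z|$ and use $\langle z,\nabla p(z)\rangle=2p(z)$. ∎

**Proof of Proposition 2.** Here the kernel is fixed. Near $W^\infty$, the Hessian of $h$ is bounded and positive definite. For small $\lambda$, a step $\Delta^k=W^{k+1}-W^k$ taken there satisfies
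$$|\Delta^k|\asymp\lambda|\nabla g(W^k)|,\qquad g(W^k)-g(W^{k+1})\ge c|\nabla g(W^k)||\Delta^k|,$$
with constants independent of $\lambda$. As in [1], inequality (7) and concavity give
$$|\Delta^k|\le C\big(g(W^k)^{1-\theta}-g(W^{k+1})^{1-\theta}\big).$$
So iterates that come close enough to $W^\infty$ stay within $\varepsilon$ of it and converge to a zero. BPG is Euler's method for the flow in the variable $Z$, so its iterates do come that close when $\lambda$ is small. ∎

## B Proof of Theorem 3(i)

Put $\Gamma=\mathcal A^*(y-\mathcal A(M))$ and
$$U=\binom{W_1}{W_2^T},\qquad G=\begin{pmatrix}0&\Gamma\\\Gamma^T&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Then $-\nabla g=GU$ and $\dot Z=GZ$. Let $\Phi_\tau$ be the fundamental matrix of this equation, so that $Z=\Phi_\tau Z^0$. Since $GJ+JG=0$, we have the known conservation law $\Phi_\tau^TJ\Phi_\tau=J$; see [10, 25]. Because $\bar W$ is full, it follows that
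$$\|\Phi_\tau^{-1}\|=\|\Phi_\tau\|\le\frac{|\bar U|}{\sigma_{\min}(\bar U)}\,e^{\ell_\tau}.\tag{10}$$

Let $M_*$ attain $\mathrm{OPT}$, and put $r_*^2=2\,\mathrm{OPT}$. We have $2g=\langle\Gamma,M_*-M\rangle$ and $2\langle\Gamma,M\rangle=\mu r^2$. Therefore
$$4g\le\|G\|\,r_*^2-\mu r^2.\tag{11}$$

Fix $\varepsilon>0$. We claim that, for small $\alpha$, the radius never exceeds $r_*+2\varepsilon$. Suppose that this fails along a sequence $\alpha\to0$. Below, $\kappa$ and $\ell$ refer to $h_\alpha$.

**Step 1: a slow crossing.** Choose $\rho\in(r_*,r_*+\varepsilon)\setminus\mathcal B$. Steepness gives
$$\ell(\rho)\to\infty,\qquad\kappa(\rho)/\ell(\rho)\to\infty.$$
Consider the flow until it first reaches radius $r_*+\varepsilon$. By Lemma 7(b), there is $\delta>0$, independent of $\alpha$, such that $g\ge\delta$ throughout this period. Otherwise the radius could never exceed $r_*+2\varepsilon$.

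Now measure time from the last moment in this period at which $r=\rho$. Let $L$ bound $\|G\|$, and hence $|\mu|$, on the ball of radius $r_*+\varepsilon$. For the rest of the period, $|\dot r|\le C/\kappa(\rho)$. So the rest of the period lasts at least $c\kappa(\rho)$.

**Step 2: an interval on which the weights barely move.** Fix $K$. Consider the intervals $[T,(K+3)T]$ with
$$T=(K+3)^j\ell(\rho)\le\sqrt{\kappa(\rho)\ell(\rho)},\qquad j\ge0.$$
Their number tends to infinity, so $g$ decreases by $o(1)$ on one of them. On that interval, $r\to\rho$ and $\dot r=o(1/T)$ uniformly. Along a subsequence, $g$ also tends uniformly to a constant $v$.

By (8) and (9), Lemma 9 applies with $e=|E|/\sqrt2$. Thus the trajectory has length $o(1)$ on $[t_1,t_2]=[2T,(K+2)T]$. Along a further subsequence, $G\to G_\infty$ and $\mu\to\mu_\infty$ uniformly there. By (11),
$$\|G_\infty\|-\mu_\infty\ge4\delta/\rho^2.\tag{12}$$

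**Step 3: comparing growth rates.** The largest eigenvalue of $G_\infty$ is $\|G_\infty\|$. Lemma 10(b) gives
$$\log\|\Phi_{t_2}\Phi_{t_1}^{-1}\|\ge(\|G_\infty\|-o(1))KT.$$
We also have $\ell_{t_1}\le\ell(\rho)+2LT\le(1+2L)T$. By (10), the left side is therefore at most
$$C+\ell_{t_1}+\ell_{t_2}\le C+2(1+2L)T+(\mu_\infty+o(1))KT.$$
Hence $\|G_\infty\|-\mu_\infty\le(2+4L)/K$. For large $K$ this contradicts (12), which proves the claim.

**Step 4: the limit.** For each small $\alpha$, the flow is bounded and converges by Lemma 7(a). If $G\ne0$ at the limit, Lemma 10(b) makes $\Phi_\tau$ unbounded, contrary to (10). So $\Gamma=0$ at the limit, and hence $g=0$. Finally,
$$\mathrm{OPT}\le\|M^\alpha\|_*\le\tfrac12(|W_1|^2+|W_2|^2)\le\tfrac12(r_*+2\varepsilon)^2.$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## C Proofs of Theorem 3(ii) and Theorem 4

Write $x=(M_{11},M_{12})$, $w=M_{23}$ and $r_\flat^2=2^{1/N}N$. Define $\Gamma$ as in Appendix B. For $N\ge3$ we use the loss (2). For $N=2$ we use
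$$g=\tfrac12(x_1+kw-1)^2+(x_2-1)^2,\qquad k=(1+\eta)\sqrt2,\tag{13}$$
where $\eta>0$ is chosen below. The loss (13) has zeros of nuclear norm $\sqrt{1+(1-kw)^2}+w$ for all $w\ge0$. The derivative of this expression at $w=0$ is $-\eta$, so $\mathrm{OPT}<\sqrt2$.

We treat arbitrary sequences of radial kernels and of scales $\alpha_j\to0$. For $N=2$, we assume that there is a fixed $q>0$ with
$$\kappa(r_\flat)\le q\,\ell(r_\flat)\quad\text{for all large }j.\tag{14}$$
If $h$ is not steep, the ratio in Definition 1 is bounded along some sequence $R_j\to\infty$. Then (14) holds for $h_{\alpha_j}$ with $\alpha_j=r_\flat/R_j$, and $q$ does not depend on $\bar W$. For a fixed kernel, (14) holds because $\ell(r_\flat)\to\infty$.

### C.1 A Rank-One Set

Differentiation shows that $B_i=Z_i^TZ_i-Z_{i+1}Z_{i+1}^T$ is constant along the flow. Call $W$ *balanced* if $W_i^TW_i=W_{i+1}W_{i+1}^T$ for all $i$. For balanced $W$,
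$$r^2/N=\sum_i\sigma_i(M)^{2/N}.\tag{15}$$

Let $\mathcal S$ be the set of balanced $W$ with $e_2^TW_1=0$ and $W_Ne_3=0$. On $\mathcal S$, only the entries $x$ of $M$ can be nonzero, and $g$ is a strictly convex quadratic in $x$ that vanishes at $(1,1)$. By (15), its sublevel sets in $\mathcal S$ are compact. If $x\ne0$, varying the first two columns of $W_N$ moves $x$ in any direction and changes no other entry. Hence $\nabla g\ne0$ on $\mathcal S\cap\{0<g<g(0)\}$.

We measure the deviation from $\mathcal S$ by $D/|Z|^2$, where
$$D=|Z^0|^2+|e_2^TZ_1|^2+|Z_Ne_3|^2+\sum_i\|B_i\|.$$

For $N=2$, we also need the points of $\mathcal S\cap\{g<g(0)\}$ at which $E=0$. Multiplying $W_1^T\Gamma=\mu W_2$ by $W_1$ gives
$$(1-x_1,\ 2-2x_2)=tx,\qquad t=\mu/|x|.$$
Since $0<g(0)-g=t|x|^2+\frac12x_1^2+x_2^2$, we have $t>-1$. Thus these points satisfy
$$x=\Big(\frac1{1+t},\frac2{2+t}\Big),\qquad|\Gamma_{23}|=(1+\eta)\,s\,|\mu|,\qquad s=\frac{\sqrt2\,x_1}{|x|}.\tag{16}$$
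Both $r=\sqrt{2|x|}$ and $s$ decrease strictly with $t$. At $t=0$ they equal $r_\flat$ and $1$, and $s\to\sqrt{2/5}$ as $t\to\infty$.

Let $r_a=r_\flat e^{-1/(2q)}$, and let $s_a<1$ be the value of $s$ at radius $r_a$. Choose $\eta$ so that
$$(1+\eta)s_a<1-4\eta.$$
This choice also ensures that $k<(1-4\eta)\sqrt5$.

### C.2 Leaving the Origin

Put $P(W)=\langle\Gamma(0),M\rangle$ and $u=W/r$. Near the origin, $g=g(0)-P+O(r^{2N})$ and
$$\dot u=r^{N-2}\big(\nabla_SP(u)+O(r^N)\big),\qquad\mu=r^{N-2}\big(NP(u)+O(r^N)\big).$$

For $N\ge3$ we have $P=M_{11}$. Choose a regular value $v\in(0,P(\bar W/|\bar W|))$ of $P$ on the sphere, and set $\tau_0=0$.

For $N=2$, the matrix $G(0)$ has eigenvalues $0,\pm k,\pm\sqrt5$. Choose $v$ with $k/(1-4\eta)<2v<\sqrt5$. On any fixed time interval, $u$ converges to the direction of $e^{\tau G(0)}\bar U$ as $j\to\infty$. Since $\bar W$ is full, there is a fixed time $\tau_0$ at which $P(u)>v$ for all large $j$. Up to that time, $\log D$ and $\ell_\tau$ change by $O(1)$.

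In both cases, fix a sufficiently small $r_1>0$. By Lemma 10(a), from time $\tau_0$ on we have $P(u)>v$ and $\mu\ge vr^{N-2}$, until $r$ reaches $r_1$ at a finite time $\tau_1$. At that time,
$$g\le g(0)-\delta_1,\qquad\delta_1=vr_1^N/2.$$
For $N=2$, we can also arrange that $r_1<r_a$ and that $|\Gamma_{23}|\le(1-4\eta)\mu$ on $[\tau_0,\tau_1]$.

### C.3 Staying Near the Rank-One Set

Fix a small $\delta>0$ and put $\mathcal K=\mathcal S\cap\{\delta\le g\le g(0)-\delta_1\}$. Let $\mathcal O$ be a sufficiently small bounded open neighborhood of $\mathcal K$, on whose closure $r$ and $|\nabla g|$ are bounded away from zero. Let $\tau_2\ge\tau_1$ be the first time at which $g=\delta$ or $W\notin\mathcal O$. This time is finite by (6). Since $\ell(r)\ge\log(r/r_0)$ for $r\ge r_0$, we have $\ell_\tau\to\infty$ uniformly on $[\tau_1,\tau_2]$.

We claim that
$$D/|Z|^2\to0\quad\text{uniformly on }[\tau_1,\tau_2].\tag{17}$$
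By compactness, (17) implies that $\operatorname{dist}(W,\mathcal K)\to0$ on this interval. So for large $j$, it implies that $g=\delta$ at time $\tau_2$.

**The case $N=2$.** Define
$$\chi(r)=\begin{cases}1-4\eta,&r\le r_a,\\1+2\eta,&r_a<r\le r_\flat,\\-2k,&r>r_\flat.\end{cases}$$
At points of $\mathcal K$ with $E=0$ we have $t\ne0$, and (16) gives $|\Gamma_{23}|<\chi(r)\mu$. At $r=r_a$ this holds for both one-sided values of $\chi$. By compactness, we can choose $\mathcal O$ and $C$ so that
$$|\Gamma_{23}|\le\chi(r)\mu+C|E|^2\quad\text{on }\mathcal O.$$
Next, $\dot D=4\Gamma_{23}\,e_2^TZ_1Z_2e_3\le2|\Gamma_{23}|D$. Using $\mu\,d\tau=d\ell$ and $\int|E|^2\le C$, we obtain
$$\tfrac12\log\frac D{|Z^0|^2}\le C+\int_{r_0}^r\chi\,d\ell.$$

By (14) and the monotonicity of $\kappa$,
$$\ell(r_\flat)-\ell(r_a)\le\frac{\kappa(r_\flat)}{2q}\le\frac{\ell(r_\flat)}2.$$
For $r_a<r\le r_\flat$, it follows that
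$$\int_{r_0}^r\chi\,d\ell=(1+2\eta)\ell(r)-6\eta\,\ell(r_a)\le(1-\eta)\ell(r).$$
The same bound is immediate for $r_0\le r\le r_a$, and it extends to $r>r_\flat$ because $\chi<0$ there. Hence $D/|Z|^2\le Ce^{-2\eta\ell_\tau}$, which proves (17).

**The case $N\ge3$.** Differentiation gives
$$\dot D=2a^2\big[8(x_1-x_2-4w)w-9(M_{13}^2+M_{21}^2+M_{22}^2)\big].$$
Each minor $x_iw-M_{13}M_{2i}$ has absolute value at most $\sigma_1(M)\sigma_2(M)$. Also,
$$8M_{13}(M_{21}-M_{22})\le9(M_{13}^2+M_{21}^2+M_{22}^2).$$
Thus $\dot D\le32a^2\sigma_1(M)\sigma_2(M)$.

We have $\sigma_2(Z_1)\le|e_2^TZ_1|$, so Weyl's inequality gives $\sigma_2(Z_i)^2\le D$ for all $i$. Since $\sigma_1\sigma_2$ is submultiplicative, $\sigma_1(M)\sigma_2(M)\le(r\sqrt D/a)^N$. Using $a=|Z|/r$ and $D\le C|Z|^2$ on $[0,\tau_2]$, we find
$$\dot D\le C\,r^{2N-2}D^{3/2}/|Z|.$$
Put $z=e^{-\ell_\tau}$. It suffices to prove that
$$\int_0^{\tau_2}r^{2N-2}z\,d\tau\to0.\tag{18}$$
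Indeed, integrating the derivative of $D^{-1/2}$ then gives $D\le C|Z^0|^2$, and (17) follows.

On $[0,\tau_1]$ we have $\mu\ge vr^{N-2}$ and $r\le r_0e^{\ell}$. This part of the integral is therefore at most
$$v^{-1}\int_0^\infty\min\{r_0e^\ell,r_1\}^Ne^{-\ell}\,d\ell,$$
which tends to $0$ by dominated convergence.

On $[\tau_1,\tau_2]$, let $\bar z=\max z$ and $I=\int z$. We know that $\bar z\to0$. On $\mathcal O$ we have $c\le|\nabla g|^2\le|\dot W|^2+C\mu^2$ and $|\dot\mu|\le C|\dot W|$. Since $\dot z=-\mu z$ and $\int|\dot W|^2\le C$, integration by parts gives
$$\int z\mu^2=-[z\mu]+\int z\dot\mu\le C\bar z+C\sqrt{I\bar z}.$$
Hence $I\le C\bar z+C\sqrt{I\bar z}$, so $I\le C\bar z$. This proves (18).

### C.4 The Limit

Let $\delta\to0$ sufficiently slowly with $j$. At time $\tau_2$ we then have $M\to M^\flat$ and $r\to r_\flat$. By Lemma 7(b), each flow with large $j$ converges to a zero of $g$, and $r\to r_\flat$ uniformly on $[\tau_2,\infty]$. On this interval, $\|B_i\|/a^2\le r_0^2\to0$. So every accumulation point of these final segments, as $j\to\infty$, is a balanced zero of norm $r_\flat$.

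For $N=2$, equation (15) shows that the limiting nuclear norms tend to $\sqrt2>\mathrm{OPT}$.

For $N\ge3$, it shows that every accumulation point satisfies
$$\big(1+(1-4w)^2\big)^{1/N}+|w|^{2/N}=2^{1/N}.$$
The solution $w=0$ is isolated because $2/N<1$. The function $w(\tau)$ is continuous and $w(\tau_2)\to0$, so $w\to0$ uniformly on $[\tau_2,\infty]$. Hence the limiting products tend to $M^\flat$. ∎

## D Proof of Theorem 5

We apply Appendix A with center $U^0$, so that $V=U-U^0$ and $r=|V|$. Let $U_*$ be a zero nearest to $U^0$, at distance $R$. We may assume that $R>0$. Put $G=2\mathcal A^*(y-\mathcal A(UU^T))$, where $\mathcal A^*$ takes symmetric values. Then $-\nabla g=GU$. Since $g(U^0)>0$, we have $G(U^0)\ne0$, and full row rank gives $\nabla g(U^0)\ne0$.

The flow can be written as
$$\dot V=GU-\nu V,\qquad\nu=\mu\Big(1-\frac1\kappa\Big)=b\langle V,\dot V\rangle,\qquad b=\frac{2p}{1+r^2}.$$
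Its dissipation is $Q=-\dot g=|\dot V|^2+\nu^2/b$.

**Step 1: the initial segment.** The vector $V$ is a positive multiple of an average of past values of $-\nabla g$. While $r\le r_1=p^{-1/4}$, these values equal $-\nabla g(U^0)+O(r_1)$. So for large $p$, the radius reaches $r_1$ in finite time. At that time,
$$|E|=O(r_1),\qquad\mu r_1=|\nabla g(U^0)|+O(r_1),\qquad\kappa\sim2\sqrt p.$$
Thus $Q=O(p^{-1/2})$ and $\nu\to\infty$. Let $\tau_*\le\infty$ be the first later time at which $r=R$ or $\nu=\max\{0,\lambda_{\max}(G)\}$.

**Step 2: the velocity stays small.** Since $g$ is convex in $UU^T$, we have $\langle H,\nabla^2g\,H\rangle\ge-\langle H,GH\rangle$ for all $H$. Hence $\nabla^2g+\nu I\succeq0$ until $\tau_*$. Differentiating the flow gives
$$\dot Q=-2\langle\dot V,(\nabla^2g+\nu I)\dot V\rangle+\nu^2\frac d{d\tau}\frac1b\le Q\,\frac d{d\tau}\log(1+r^2),$$
where we used that $r$ increases while $\nu>0$. So $|\dot V|\le Cp^{-1/4}$ until $\tau_*$.

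**Step 3: the loss becomes small.** Put $\Delta=U_*-U$. Convexity and $G\preceq\nu I$ give
$$g(U)\le\langle GU,\Delta\rangle+\tfrac12\langle\Delta,G\Delta\rangle\le\langle\dot V,\Delta\rangle+\frac\nu2(R^2-r^2).\tag{19}$$
If $r=R$ or $\nu=0$ at time $\tau_*$, the right side is $O(p^{-1/4})$.

Suppose instead that $\nu I-G$ is singular at time $\tau_*$. Multiply the identity
$$(\nu I-G)U=\nu U^0-\dot V$$
on the left by a unit null vector. This gives $\nu\,\sigma_{\min}(U^0)\le|\dot V|$, and the same bound follows.

Finally, if $\tau_*=\infty$, then $\int\nu\le p\log(1+R^2)$. So $\nu\le p^{-1/4}$ at some time.

In every case, there is a time at which $r\le R$ and $g\le Cp^{-1/4}$. Lemma 7(b) completes the proof. ∎

## E Proof of Theorem 6

**Step 1: infinite width.** Work in $\mathcal H=L^2([0,1];\mathbb R^n)$, with
$$\xi=y-\int\phi(W),\qquad g=\tfrac12|\xi|^2,\qquad-\nabla g=D\phi(W)^T\xi.$$
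The gradient is Lipschitz on bounded sets, so the flow is well posed. A network of width $d$ embeds isometrically as the step function with values $\sqrt d\,w_i$, and this embedding respects the flow.

The numbers $r,g,\mu,|E|$ depend only on the integral of the $2$-homogeneous map
$$w\mapsto\big(|w|^2,\ \phi(w),\ D\phi(w)D\phi(w)^T\big).$$
By Carathéodory's theorem, some network of width $1+m+m^2$ has the same integral. Inequalities (7) and (8) involve only these four numbers. They therefore hold in $\mathcal H$, and so do Lemmas 7 and 8.

Put $\Lambda(\xi)=\max_{|w|=1}2\langle\xi,\phi(w)\rangle$. We have $2\langle\xi,y\rangle\le\Lambda(\xi)r_*^2$ and $\mu r^2=2\langle\xi,y-\xi\rangle$. Hence
$$4g\le\Lambda(\xi)\,r_*^2-\mu r^2.\tag{20}$$

Let $W^0$ have law $\mathcal N(0,\alpha^2S)$. Each value $z$ of the function $Z$ solves $\dot z=D\phi(z)^T\xi$. Since $g$ decreases, this vector field has a Lipschitz constant $L$ that is uniform in time and in small $\alpha$. In particular, $|\mu|\le L$.

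Choose $\rho\in(r_*,r_*+\varepsilon/3)$ such that $(r_*,\rho]$ does not meet $\mathcal B$. Put $\bar\tau=\sqrt{\kappa(\rho)\ell(\rho)}$. On $[0,\bar\tau]$ we have $\ell_\tau\le L\bar\tau=o(\kappa(\rho))$, and so $r\le\rho+o(1)$.

We claim that $g(W(\bar\tau))\to0$ as $\alpha\to0$. Suppose instead that $g\ge\delta>0$ on $[0,\bar\tau]$ along a sequence.

**Step 2: an interval on which the weights barely move.** Fix $K$. The number of disjoint intervals $I=[T/2,(K+4)T]\subset[0,\bar\tau]$ with $T\ge\ell(\rho)$ tends to infinity. By Lemma 7(a), both $r$ and $g$ vary by $o(1)$ on one of them. Along a subsequence, $r\to\rho_\infty\le\rho$ and $g\to v$ uniformly on $I$. We show that the trajectory has length $o(1)$ on $[t_1,t_2]=[2T,(K+2)T]$.

*Suppose that $\rho_\infty\le r_*$.* For our kernel and each fixed $s>0$, both $\log\kappa(s)$ and $\log\ell(s)$ are asymptotic to $\exp(s^2/\alpha^2)$. Since $\rho_\infty<\rho$, it follows that
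$$\kappa\le T^{o(1)}\quad\text{and}\quad\ell_\tau\le T^{o(1)}\quad\text{on }I.\tag{21}$$
By (6) and (7), Lemma 9 applies with $F=g-v$ and $e=\sqrt{-\dot g}\ge|\dot W|$.

*Suppose that $\rho_\infty>r_*$.* Apply Lemma 8 at $(\rho_\infty,v)$. If $\beta$ is constant, then $\dot F\le-|E|^2$, and Lemma 9 applies with $e=|E|$.

Otherwise, (8) gives $\mu=-\beta'(r)/r+O(|E|)$, and $\int_I|E|=o(T)$ by (6). So on $I$, the function $\ell_\tau$ is within $o(T)$ of an affine function with a fixed nonzero slope. Since $\ell_\tau\ge0$ on $I$, we get $\ell_\tau\ge cT$ on $[T,(K+3)T]$. Steepness gives $\kappa/T\to\infty$ there, so $\dot r=o(1/T)$. By (9), Lemma 9 applies with $e=|E|/\sqrt2$.

This proves the length bound. Along a subsequence, $\xi\to\xi_\infty$ uniformly on $[t_1,t_2]$. Write $\Lambda=\Lambda(\xi_\infty)$.

**Step 3: growth of the best neurons.** Let $v'<\Lambda$ be a regular value of $2\langle\xi_\infty,\phi\rangle$ on the unit sphere. The cone
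$$\mathcal C=\{z:2\langle\xi_\infty,\phi(z)\rangle>v'|z|^2\}$$
contains a ball about a unit vector. The map $z(0)\mapsto z(t_1)$ is a positively homogeneous bijection, and both it and its inverse have Lipschitz constant $e^{Lt_1}$. So the preimage of $\mathcal C$ is a cone containing a ball of radius $ce^{-2Lt_1}$ about a unit vector.

Since $Z^0$ is Gaussian, this preimage carries a fraction at least $ce^{-2nLt_1}$ of $|Z^0|^2$. Its points shrink by a factor of at most $e^{Lt_1}$ before time $t_1$. By Lemma 10(b), they then grow at rate at least $v'-o(1)$ until $t_2$. Letting $v'\uparrow\Lambda$, we obtain
$$\ell_{t_2}\ge(\Lambda-o(1))KT-2(n+1)LT.\tag{22}$$

**Step 4: the contradiction.** In this step, $C$ does not depend on $K$.

If $\rho_\infty\le r_*$, then (21) and (22) give $\Lambda\le C/K$. By (6) and (21), $\int_I|\nabla g|^2=o(T)$, so $\mu r^2=o(1)$ at some time in $[t_1,t_2]$. Then (20) gives $4\delta\le C/K$.

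If $\rho_\infty>r_*$, then $\mu$ tends uniformly on $[t_1,t_2]$ to a constant $\mu_\infty$, and
$$0\le\ell_{t_2}\le2LT+(\mu_\infty+o(1))KT.$$
Hence $\mu_\infty\ge-C/K$, and (22) gives $\Lambda\le\mu_\infty+C/K$. By (20),
$$4\delta\le C/K+\mu_\infty(r_*^2-\rho_\infty^2)\le C/K.$$
Both conclusions fail for large $K$, which proves the claim.

**Step 5: finite width.** Fix a small $\alpha$. As $d\to\infty$, the empirical law of the vectors $\sqrt d\,w_i^0$ converges in probability to $\mathcal N(0,\alpha^2S)$ in the quadratic Wasserstein distance. We can therefore couple the finite and infinite initial conditions so that their distance in $\mathcal H$ tends to zero. By Gronwall's inequality, the same holds at time $\bar\tau$.

At that time, with probability tending to $1$, the finite network has radius less than $r_*+2\varepsilon/3$. Its loss is also small enough for Lemma 7(b) to bound all further radial motion by $\varepsilon/3$. This proves the first assertion.

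For the loss (3), take $\phi(w)=\mathcal A(ww^T)$. At every width, the second moment $X=\int WW^T$ obeys the closed equation
$$\dot X=GX+XG-2\mu(1-1/\kappa)X.$$
So $r$ and $g$ evolve exactly as in the infinite-width flow whenever $U^0(U^0)^T=\alpha^2S$. Lemma 7(b) gives the second assertion. ∎
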